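# A SUPERPOLYNOMIAL RATE FOR THE DAI–YUAN METHOD WITH THE ARMIJO LINE SEARCH, ON QUADRATICS AND NEAR A MINIMIZER

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dai and Yuan proved that their conjugate gradient method converges on uniformly convex functions under both the Goldstein and the standard Armijo line search. We show that the two searches differ in speed. With Armijo backtracking from a fixed trial step, and without restarts, the error after $k$ iterations is $O(e^{-c\sqrt k})$ on every strictly convex quadratic. The same rate holds locally for uniformly convex functions with a Hölder continuous Hessian. For a range of Armijo parameters we also obtain an $O(k^{-3/2})$ bound on quadratics that is independent of the dimension and of the smallest eigenvalue. In contrast, Goldstein steps of any prescribed relative accuracy can give merely polynomial convergence on a quadratic in two variables. Whether the Armijo rate is always linear is left open.

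**Keywords:** unconstrained optimization, conjugate gradient, Armijo line search, rate of convergence, adiabatic invariant.

## 1 INTRODUCTION

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

for a function $f$ with gradient $g$. The conjugate gradient method of Dai and Yuan [8] generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2}{d_k^Ty_k}\,d_k, \tag{1.2}$$

where $y_k=g_{k+1}-g_k$. Given $\lambda,\delta\in(0,1)$ and a fixed trial step $s>0$, the Armijo line search [1] takes for $\alpha_k$ the largest of the numbers $s,s\lambda,s\lambda^2,\dots$ such that

$$f(x_k+\alpha_kd_k)-f_k\le\delta\alpha_kg_k^Td_k. \tag{1.3}$$

The Goldstein line search accepts any $\alpha_k>0$ for which $(f_k-f_{k+1})/(\alpha_k|g_k^Td_k|)$ lies in $[\delta_2,\delta_1]$, where $0<\delta_2<1/2<\delta_1<1$.

Dai and Yuan [7] showed that, on a strictly convex function, (1.2) produces descent directions for all positive steplengths. They deduced convergence under the Goldstein search and, for uniformly convex functions, under the Armijo search with $s=1$. Dai [6] extended the convergence theory to further line searches. The analysis in [7] uses only that the steps are neither too long nor too short, so it does not distinguish between the two searches. We ask whether they really are equivalent for this method.

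The rate results known to us concern other settings. Cohen [4] treats exact searches with restarts. Crowder and Wolfe [5] and Powell [12] treat exact searches on quadratics with an arbitrary first direction. Das Gupta, Freund, Sun and Taylor [9] bound the worst-case progress of the Fletcher–Reeves and Polak–Ribière–Polyak methods with exact searches. The bounds of [3] and [10] rely on restart tests or safeguarding steps. For the Fletcher–Reeves formula with a fixed steplength, Wang and Ye [14] prove linear decrease during $K$ iterations if the steplength is $O(K^{-2})$. They also give a bound on quadratics that involves the conditioning of the computed gradients.

We know of no published rate better than a power of $k$ for the unmodified method (1.2)–(1.3). The difficulty is the one Powell [13] observed for the Fletcher–Reeves method: a direction that is nearly orthogonal to the gradient tends to remain so.

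We work under the following assumption, which every strictly convex quadratic satisfies.

**Assumption 1.1** *(1) $f$ is continuously differentiable and uniformly convex on $R^n$, with minimizer $x^*$ and minimum $f^*$. (2) Near $x^*$, $f$ is twice continuously differentiable, and there are constants $M\ge0$ and $\nu>0$ such that*

$$\|\nabla^2f(x)-A\|\le M\|x-x^*\|^\nu,\qquad A=\nabla^2f(x^*). \tag{1.4}$$

*The smallest and largest eigenvalues of $A$ are denoted by $\eta$ and $L$.*

Our main result is that, for all Armijo parameters, $f_k-f^*=O(e^{-c\sqrt k})$ if $f$ is quadratic or $x_1$ is close to $x^*$ (Theorem 2.3). On quadratics, an $O(k^{-3/2})$ bound independent of $\eta$ follows for suitable parameters, for example $\delta>1/2$ (Theorem 2.4). No superpolynomial rate can be guaranteed for the Goldstein search (Theorem 2.5).

The reason for the difference is that Armijo steplengths lie on a fixed grid. When the directions are poor, the steplength stays for a long time at one grid value or moves between two adjacent ones. The iteration then has almost conserved quantities, which make any further deterioration of the directions very slow. Section 3 discusses the limits of these results.

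## 2 MAIN RESULTS

Throughout this section Assumption 1.1 holds. If a gradient vanishes, the method stops, and all statements refer to the iterations carried out.

Replacing $f$ by $f/L$ and $s$ by $Ls$ leaves the iterates unchanged and multiplies the steplengths by $L$. **In the lemmas and in all proofs we therefore take $L=1$.** Unless stated otherwise, the positive constants $c,C$ and the constants implied by $O(\cdot)$ depend only on $\lambda$ and $\delta$. We write $X\asymp Y$ if $cY\le X\le CY$.

By [7, Theorem 2.1], $g_k^Td_k<0$ for every $k$. Put

$$p_k=\frac{d_k}{|g_k^Td_k|},\qquad t_k=\alpha_k|g_k^Td_k|,\qquad \omega_k=p_k^Ty_k>0, \tag{2.1}$$

with $p_0=0$ and $\omega_0=1$. On a quadratic, $\omega_k$ is the ratio of $\alpha_k$ to the exact steplength, and (1.3) says that

$$\omega_k\le b:=2(1-\delta).$$

From (1.2) we have $g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2g_k^Td_k/d_k^Ty_k$. Hence, for $k\ge1$,

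$$x_{k+1}=x_k+t_kp_k,\quad g_k^Tp_k=-1,\quad |g_k^Td_k|=\frac{\|g_k\|^2}{\omega_{k-1}},\quad p_k=p_{k-1}-\frac{\omega_{k-1}}{\|g_k\|^2}g_k. \tag{2.2}$$

We shall follow the quantities

$$Q_k=\|g_k\|^2\,p_k^TAp_k,\qquad U_k=g_k^TAp_k,\qquad W_k=g_k^TA^2p_k, \tag{2.3}$$

$$R_k=\frac{g_k^TAg_k}{\|g_k\|^2},\qquad S_k=\frac{\|Ap_k\|^2}{p_k^TAp_k},\qquad r_k=R_{k+1}-S_k. \tag{2.4}$$

They satisfy

$$Q_1\le1,\quad Q_k\ge\eta,\quad |U_k|,|W_k|\le\sqrt{Q_k},\quad 0<R_k,S_k\le1,\quad |r_k|\le1. \tag{2.5}$$

Up to a factor in $[\eta,1]$, $Q_k$ is the inverse squared cosine of the angle between $d_k$ and $-g_k$. Our aim is to bound its growth.

In the two lemmas we suppose that there are numbers $1/2\ge\theta_1\ge\theta_2\ge\dots\ge0$ such that

$$\|\nabla^2f(x)-A\|\le\eta\theta_k\quad\text{on the segment from }x_k\text{ to }x_k+\lambda^{-1}\alpha_kd_k. \tag{2.6}$$

For a quadratic we take $\theta_k=0$.

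**Lemma 2.1** *Let the method (1.2)–(1.3) satisfy (2.6). Then*

$$\alpha_kQ_k=\omega_{k-1}\omega_k(1+O(\theta_k)), \tag{2.7}$$

$$\omega_k\le b+O(\theta_k),\qquad\text{and}\qquad \omega_k\ge\lambda b-O(\theta_k)\ \text{ if }\alpha_k<s, \tag{2.8}$$

$$f_k-f_{k+1}\ge\frac{c\|g_k\|^2}{s^{-1}+Q_k}, \tag{2.9}$$

$$Q_{k+1}=Q_k+\omega_k^2r_k+O\big(\theta_k(1+\sqrt{Q_k})\big),\qquad U_{k+1}=U_k-\omega_kr_k+O(\theta_k). \tag{2.10}$$

*If $Q_k$ exceeds a suitable constant and $\theta_k\le1/Q_k$, then $\xi_k=2(W_k-R_kU_k)/Q_k$ is $O(Q_k^{-1/2})$, and*

$$\begin{aligned}R_{k+1}&=R_k+\omega_k\xi_k+O(Q_k^{-1}),\\ S_{k+1}&=S_k-\omega_k(\xi_k+2r_kU_k/Q_k)+O(Q_k^{-1}),\\ \xi_{k+1}&=\xi_k+O(Q_k^{-1}).\end{aligned} \tag{2.11}$$

*On a quadratic, (2.7) and (2.10) hold without error terms for arbitrary positive steplengths.*

**Proof.** We omit the index $k$ and put $H=p^TAp$. A symmetric matrix $E$ with $\|E\|\le\eta\theta$ satisfies $|p^TEp|\le\theta H$ and $\|Ep\|\le\theta\sqrt H$. Also $\|Ap\|,\|A^2p\|\le\sqrt H$. Integrating the Hessian along the step, we obtain

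$$|\omega-tH|\le\theta tH,\qquad y=\frac\omega H(Ap+e),\qquad\|e\|=O(\theta\sqrt H). \tag{2.12}$$

Since $\alpha Q=\omega_{k-1}tH$ by (2.2), this proves (2.7).

For $0\le\tau\le t/\lambda$, the number $f(x+\tau p)-f(x)+\tau$ lies between $(1-\theta)\tau^2H/2$ and $(1+\theta)\tau^2H/2$. The acceptance of $\alpha$ thus gives $(1-\theta)tH\le b$. If $\alpha<s$, the rejection of $\alpha/\lambda$ gives $(1+\theta)tH>\lambda b$. This proves (2.8), and shows that every $\omega_j$ is at most $6$.

It follows that $t\ge s\|g\|^2/6$ if $\alpha=s$, and that $t\ge2\lambda b\|g\|^2/(3Q)$ otherwise. Since $f_k-f_{k+1}\ge\delta t$, we get (2.9).

Next, (2.12) yields

$$\|g_{k+1}\|^2H=Q+2\omega U+\omega^2S+O\big(\theta(1+\sqrt Q)\big),\qquad g_{k+1}^TAp=U+\omega S+O(\theta), \tag{2.13}$$

and $g_{k+1}^TA^2p=W+O(1)$. The last relation in (2.2) gives

$$Q_{k+1}=\|g_{k+1}\|^2H-2\omega\,g_{k+1}^TAp+\omega^2R_{k+1},\qquad U_{k+1}=g_{k+1}^TAp-\omega R_{k+1},$$

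and $W_{k+1}=W+O(1)$. Substitution of (2.13) proves (2.10). When $\theta=0$, the derivations of (2.7) and (2.10) make no use of the line search.

Finally, $R$ and $S$ are the Rayleigh quotients of $A$ at $g$ and at $A^{1/2}p$. In one iteration each of these vectors undergoes a relative change $O(Q^{-1/2})$. First-order expansion gives

$$R_{k+1}-R=\frac{2y^T(Ag-Rg)}{\|g\|^2}+O(Q^{-1})=\omega\xi+O(Q^{-1}),$$

$$S_{k+1}-S=-\frac{2\omega\,g_{k+1}^T(A^2p-SAp)}{\|g_{k+1}\|^2H}+O(Q^{-1})=-\frac{2\omega(W-SU)}{Q}+O(Q^{-1}).$$

Since $R-S=r+O(Q^{-1/2})$, these are the first two relations in (2.11). The third holds because $W-RU$ and $Q$ both change by $O(1)$. □

On a quadratic, (2.10) gives $Q_k\le4k$ whenever all $\omega_k\le2$. This bound leads only to a polynomial rate. If $\omega_k$ were a constant $\omega$, then $Q_k+\omega U_k$ would be conserved, and $Q_k$ would be bounded by (2.5). Under the Armijo search, however, $\omega_k$ may change by a fixed amount at every iteration.

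The next lemma shows that $Q_k$ nevertheless needs at least of order $N^2$ iterations to pass from $N$ to $2N$, for suitable levels $N$. The idea of correcting a slowly varying quantity so that it varies still more slowly is borrowed from the theory of adiabatic invariants [2].

**Lemma 2.2** *There are constants $c_0>0$ and $N_0>1$, depending only on $\lambda$ and $\delta$, with the following property. Let $N\ge N_0(1+s^{-1})$ be such that $\log_\lambda(sN/b^2)-\frac12$ is an integer. Let the method (1.2)–(1.3) satisfy (2.6), and suppose that*

$$Q_{k_0-1}<N\le Q_{k_0},\qquad\theta_{k_0-1}\le N^{-2}.$$

*Then $Q_k<2N$ for $k_0\le k\le k_0+c_0N^2$.*

**Proof.** Put $\varepsilon=N^{-1/2}$, which is as small as we please if $N_0$ is large. By (2.10), from the index $k_0-1$ onwards $Q_k$ changes by $O(1)$ per iteration as long as $Q_k\le2N$. In particular, $Q_{k_0-1}$, $Q_{k_0}$ and $Q_{k_0+1}$ are all $N+O(1)$.

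*Step 1: changes of the steplength.* As long as $Q_k$ stays in $[N/2,2N]$, (2.7) shows that $\alpha_k=O(1/N)<s$. Hence

$$\lambda b-O(\varepsilon^4)\le\omega_k\le b+O(\varepsilon^4)\quad(k\ge k_0-1),\qquad\alpha_k\asymp\varepsilon^2\quad(k\ge k_0). \tag{2.14}$$

For $k\ge k_0$ put

$$u_k=\omega_{k-1},\qquad w_k=\omega_k/\alpha_k.$$

Then $u_k\asymp1$, $w_k\asymp\varepsilon^{-2}$ and $Q_k=u_kw_k(1+O(\varepsilon^4))$. Using the last relation at $k$ and $k+1$ in (2.10), we get

$$\frac{\alpha_k}{\alpha_{k+1}}\,\omega_{k+1}=\alpha_kw_{k+1}=u_k+\alpha_k\omega_kr_k+O(\varepsilon^4). \tag{2.15}$$

Suppose that $\alpha_{k+1}<\alpha_k$. By (2.14), the left side of (2.15) is at least $b-O(\varepsilon^4)$, whereas $u_k\le b+O(\varepsilon^4)$. Therefore

$$r_k\ge-O(\varepsilon^2),\qquad u_k=b+O(\varepsilon^2),\qquad\alpha_kw_{k+1}=b+O(\varepsilon^2|r_k|+\varepsilon^4).$$

The last relation and (2.14) force $\alpha_{k+1}=\lambda\alpha_k$.

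If instead $\alpha_{k+1}>\alpha_k$, the left side of (2.15) is at most $\lambda b+O(\varepsilon^4)$. In the same way we find that $\alpha_{k+1}=\alpha_k/\lambda$ and

$$r_k\le O(\varepsilon^2),\qquad u_k=\lambda b+O(\varepsilon^2),\qquad\alpha_kw_{k+1}=\lambda b+O(\varepsilon^2|r_k|+\varepsilon^4).$$

In both cases there is a grid value $a$ such that

$$\{\alpha_k,\alpha_{k+1}\}=\{a,\lambda a\},\qquad w_{k+1}=b/a+O(|r_k|+\varepsilon^2). \tag{2.16}$$

*Step 2: reduction to one estimate.* By (2.7) and the choice of $N$, the sum

$$\log_\lambda(\omega_{k_0-1}/b)+\log_\lambda(\omega_{k_0}/b)$$

is within $O(\varepsilon^2)$ of an integer plus $\frac12$. So one of its two terms has distance at least $1/5$ from the integers. By (2.14), there is $k_1\in\{k_0,k_0+1\}$ with $\lambda^{4/5}b\le u_{k_1}\le\lambda^{1/5}b$.

We call $k_1,k_1+2,k_1+4,\dots$ the *nodes*, and put

$$D_k=|u_k-u_{k_1}|+\varepsilon^2|w_k-w_{k_1}|. \tag{2.17}$$

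Fix $\gamma>0$, depending only on $\lambda$ and $\delta$, so small that $D_k\le\gamma$ implies

$$\lambda b+\gamma\le u_k\le b-\gamma,\qquad\lambda^{1/4}\le w_k/w_{k_1}\le\lambda^{-1/4},\qquad\tfrac34N\le u_kw_k\le\tfrac32N.$$

We shall prove that, if $D_k\le\gamma$ at all nodes up to a node $K$, then

$$D_K=O\big(\varepsilon+(K-k_1)\varepsilon^4\big). \tag{2.18}$$

Consider a node $k$ up to which $D\le\gamma$ holds. Then $Q_k,Q_{k+1},Q_{k+2}\in[N/2,2N]$. As $u_k$ is bounded away from $\lambda b$ and $b$, Step 1 shows that $\alpha_{k+1}=\alpha_k$. Denoting this value by $\alpha$, we obtain from (2.15) and (2.10)

$$\begin{aligned}u_{k+2}&=u_k+\alpha^2w_kr_k+O(\varepsilon^4),\\ w_{k+2}&=w_k+u_{k+2}r_{k+1}+O(\varepsilon^2),\\ U_{k+2}&=U_k-\alpha w_kr_k-u_{k+2}r_{k+1}+O(\varepsilon^4).\end{aligned} \tag{2.19}$$

Thus, if $D\le\gamma/2$ at all nodes up to $k$, then $D_{k+2}\le\gamma/2+O(\varepsilon^2)\le\gamma$. Estimate (2.18) improves this to $D_{k+2}\le\gamma/2$, provided that $k\le k_0+c_0N^2$ and that $c_0$ and $\varepsilon$ are small. The lemma therefore follows from (2.18) by induction. From now on, all nodes are at most $K$.

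*Step 3: two almost conserved quantities.* Define

$$J_\alpha=u+\alpha(w+U),\qquad P_\alpha=\alpha^2w^2-u^2-2\alpha^2uwR+\frac{2\alpha^3w}{u+\alpha w}\,U^2. \tag{2.20}$$

We claim that, for $\alpha=\alpha_k$, both quantities change by $O(\varepsilon^4)$ from the node $k$ to the node $k+2$. For $J_\alpha$ this is immediate from (2.19).

For $P_\alpha$, let $\Delta$ denote the change from $k$ to $k+2$, omit the index $k$, and put $v=\alpha w=\omega_k$. Since $\omega_{k+1}=u+O(\varepsilon^2)$, (2.11) gives $\Delta R=(u+v)\xi+O(\varepsilon^2)$ and

$$r_{k+1}-r=u\xi+v\Big(\xi+\frac{2rU}Q\Big)+O(\varepsilon^2)=\Delta R+\frac{2vrU}{Q}+O(\varepsilon^2). \tag{2.21}$$

In particular $\Delta U=-(u+v)r+O(\varepsilon)$. As $U=O(1/\varepsilon)$, it follows that

$$\Delta(U^2)=-2(u+v)rU+O(1).$$

Using (2.19), (2.21) and $Q=uw(1+O(\varepsilon^4))$, we find

$$\begin{aligned}\Delta(\alpha^2w^2-u^2)&=2\alpha^2uw\,(r_{k+1}-r)+O(\varepsilon^4)\\&=2\alpha^2uw\,\Delta R-\frac{2\alpha^2v}{u+v}\,\Delta(U^2)+O(\varepsilon^4).\end{aligned}$$

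Finally, $\Delta(uw)=O(1)$ and $\Delta\big(\alpha w/(u+\alpha w)\big)=O(\varepsilon^2)$. So the changes of the coefficients of $R$ and $U^2$ contribute only $O(\varepsilon^4)$ to $\Delta P_\alpha$. This proves the claim.

Now let $i<j$ be nodes with $\alpha_i=\dots=\alpha_{j-1}=\alpha$. We have

$$J_\alpha=\alpha w+u+O(\varepsilon),\qquad P_\alpha=(\alpha w+u)(\alpha w-u)+O(\varepsilon^2),\qquad\alpha w+u\asymp1.$$

Hence $u$ and $\varepsilon^2w$ change by $O(\varepsilon+(j-i)\varepsilon^4)$ from $i$ to $j$. This proves (2.18) if the steplength never changes. In general there may be too many changes for the errors $O(\varepsilon)$ to be added up, and a further cancellation is needed.

*Step 4: a quantity that survives changes of the steplength.* Call a node $k>k_1$ a *switch* if $\alpha_k\ne\alpha_{k-1}$. Since $w_k/w_{k_1}\in[\lambda^{1/4},\lambda^{-1/4}]$, the grid value $a$ in (2.16) is the same for all switches. Thus the steplength moves between $a$ and $\lambda a$, and decreases alternate with increases. Put $w_*=b/a$.

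Let $i<j$ be consecutive switches. Write $m=j-i$ and $\alpha=\alpha_i$, and let $\Delta$ now denote the change from $i$ to $j$. By Step 1, one of $r_{i-1},r_{j-1}$ is at least $-O(\varepsilon^2)$ and the other is at most $O(\varepsilon^2)$. By (2.11) they differ by $O(m\varepsilon)$. Both are therefore $O(m\varepsilon)$, and (2.16) gives

$$|w_i-w_*|+|w_j-w_*|=O(\min\{1,m\varepsilon\}). \tag{2.22}$$

From (2.19) and (2.11) we have the crude bounds

$$\Delta u=O(m\varepsilon^2),\qquad\Delta U=O(m),\qquad\Delta R=O(m\varepsilon).$$

Together with (2.22), they show that each term of $P_\alpha$ other than $-u^2$ changes by $O(m\varepsilon^3)$. Since $\Delta P_\alpha=O(m\varepsilon^4)$, we get $\Delta u=O(m\varepsilon^3)$. Then $\Delta J_\alpha=O(m\varepsilon^4)$ gives $\Delta U=O(m\varepsilon)$. Consequently the last term of $P_\alpha$ changes by only $O(m\varepsilon^4)$.

Put $\bar u=(u_i+u_j)/2$. At both $i$ and $j$ we have $uw=\bar uw_*+O(m\varepsilon)$. The relation $\Delta P_\alpha=O(m\varepsilon^4)$ therefore becomes

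$$2\bar u\,\Delta u=2\alpha^2w_*\Delta w-2\alpha^2\bar uw_*\Delta R+O(m\varepsilon^4).$$

Define $Z=(w-w_*)/u-R$. By (2.22), $\Delta Z=\Delta w/\bar u-\Delta R+O(m\varepsilon^3)$. Dividing the last display by $2\bar u$, and then using $\Delta J_\alpha=O(m\varepsilon^4)$ again, we obtain

$$\Delta u=\alpha^2w_*\Delta Z+O(m\varepsilon^4),\qquad\Delta(w+U)=-\alpha w_*\Delta Z+O(m\varepsilon^2). \tag{2.23}$$

Now consider

$$\Phi=u+(1+\lambda)a\,(w+U)+\lambda a^2w_*Z,$$

whose definition does not involve $\alpha$. By (2.23),

$$\Delta\Phi=(\alpha-a)(\alpha-\lambda a)\,w_*\Delta Z+O(m\varepsilon^4)=O(m\varepsilon^4),$$

because $\alpha$ is either $a$ or $\lambda a$.

This estimate can be summed over consecutive switches. At every switch, $w=w_*+O(1)$ and $\Phi=u+(1+\lambda)b+O(\varepsilon)$. Hence $u$ and $\varepsilon^2w$ change by $O(\varepsilon+(K-k_1)\varepsilon^4)$ between the first and the last switch. Step 3 gives the same bound from $k_1$ to the first switch, and from the last switch to $K$. This proves (2.18) and the lemma. □

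We can now prove the main result.

**Theorem 2.3** *Let Assumption 1.1 hold, and apply the method (1.2) with the Armijo line search (1.3), for any $\lambda,\delta\in(0,1)$ and $s>0$. Suppose either that $f$ is quadratic, or that $x_1$ lies in a sufficiently small neighborhood of $x^*$, which may depend on $f$, $\lambda$, $\delta$ and $s$. Then, for all $k\ge1$,*

$$f_{k+1}-f^*\le(f_1-f^*)\exp\Big(-\frac{c\,\eta\,k}{s^{-1}+L\sqrt k}\Big). \tag{2.24}$$

*If $f$ is quadratic, then also*

$$\alpha_k\ge\frac{c}{s^{-1}+L\sqrt k}. \tag{2.25}$$

*The constant $c>0$ depends only on $\lambda$ and $\delta$.*

**Proof.** For a quadratic take $\theta_k=0$. Otherwise, uniform convexity and $f_{k+1}\le f_k$ show that the segment in (2.6) lies within a constant multiple of $(f_k-f^*)^{1/2}$ of $x^*$. So, for $x_1$ near $x^*$, (2.6) holds with

$$\theta_k=M'(f_k-f^*)^{\nu/2}\le\tfrac12,$$

where $M'$ depends on $f$ and $\lambda$. In both cases the Hessian is at least $(\eta/2)I$ on a ball containing $x^*$ and the iterates. Hence $\|g_k\|^2\ge\eta(f_k-f^*)$, and (2.9) gives

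$$f_{k+1}-f^*\le(f_k-f^*)\exp\Big(-\frac{c\eta}{s^{-1}+Q_k}\Big). \tag{2.26}$$

Let $N_1$ be the smallest value of $N$ allowed in Lemma 2.2, so that $N_1=O(1+s^{-1})$. Let $\Lambda$ be the smallest integer power of $1/\lambda$ that is at least $2$, and put $N_j=\Lambda^{j-1}N_1$. All these levels are allowed in the lemma. Denote by $k(j)$ the first index with $Q_k\ge N_j$, or $\infty$ if there is none. Since $Q_1\le1$, we have $k(j)\ge2$. We claim that

$$k(j+1)\ge k(j)+c_0N_j^2\qquad(j\ge1). \tag{2.27}$$

For finite $k(j)$, this follows from Lemma 2.2 as soon as $\theta_{k(j)-1}\le N_j^{-2}$. That condition is trivial for a quadratic. In the other case it holds for $j=1$ if $\theta_1$ is small.

Let $j\ge2$, and assume (2.27) for $j-1$. Then $k(j)-2\ge c_0N_j^2/\Lambda^2$, and $s^{-1}+Q_k\le2N_j$ for $k<k(j)$. By (2.26),

$$\theta_{k(j)-1}\le\theta_1\exp(-c\nu\eta N_j).$$

This is at most $N_j^{-2}$ if $\theta_1\le\inf_{N\ge1}N^{-2}e^{c\nu\eta N}$. The infimum is positive and independent of $j$, so (2.27) follows by induction when $x_1$ is close enough to $x^*$.

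If $k<k(2)$, then $Q_k<N_2$. If $k(j)\le k<k(j+1)$ with $j\ge2$, then $k\ge c_0N_{j-1}^2$ and $Q_k<\Lambda^2N_{j-1}$. In either case

$$Q_k\le C(s^{-1}+\sqrt k). \tag{2.28}$$

Substituting this into (2.26) for the first $k$ iterations proves (2.24).

Finally, let $f$ be quadratic. To prove (2.25) we may assume that $\alpha_k<s$. Then (2.7) and (2.8) give $\alpha_k\ge\lambda b\,\omega_{k-1}/Q_k$. If $k=1$ or $\alpha_{k-1}<s$, then $\omega_{k-1}\ge\min\{1,\lambda b\}$, and (2.28) applies. If $\alpha_{k-1}=s$, then (2.7) and (2.10) give

$$Q_k/\omega_{k-1}=\omega_{k-2}/s+\omega_{k-1}r_{k-1}\le2s^{-1}+2.$$

Thus (2.25) holds in all cases. □

The bound (2.25) does not involve $\eta$. For a range of parameters it yields a rate better than the usual $O(1/k)$ estimate for steepest descent. The auxiliary points $z_k$ in the next proof are modeled on those in Nesterov's analysis [11].

**Theorem 2.4** *Let $f$ be a strictly convex quadratic, and apply the method (1.2)–(1.3) from any starting point. Suppose that one of the following conditions holds:*

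*(i) $\delta>1/2$;*

*(ii) $\delta>(1-\lambda)/(2-\lambda)$, and the trial step $s$ is never accepted, as is the case when $s\eta\ge4$.*

*Then there is a constant $C$, depending only on $\lambda$ and $\delta$, such that for all $k\ge1$*

$$f_{k+1}-f^*\le C\Big(\frac{L}{k^{3/2}}+\frac1{sk^2}\Big)\|x_1-x^*\|^2. \tag{2.29}$$

**Proof.** The last assertion in (ii) follows from $\alpha_k\eta\le\alpha_kQ_k=\omega_{k-1}\omega_k<4$.

Take $x^*=0$, so that $g_k^Tx_k=2(f_k-f^*)$. We have $\delta t_k\le f_k-f_{k+1}\le t_k$, and $f_k\to f^*$ by Theorem 2.3. Hence $T_k=\sum_{j\ge k}t_j$ satisfies

$$\delta T_k\le f_k-f^*\le T_k. \tag{2.30}$$

Put $\mu_k=\omega_{k-1}/\|g_k\|^2=\alpha_k/t_k$ and

$$z_k=x_k+T_kp_k=x_{k+1}+T_{k+1}p_k.$$

For $k\ge2$, (2.2) gives $z_k=z_{k-1}-T_k\mu_kg_k$ and $g_k^Tp_{k-1}=\omega_{k-1}-1$. Therefore

$$\begin{aligned}\|z_{k-1}\|^2-\|z_k\|^2&=T_k\mu_k\big[4(f_k-f^*)-(2-\omega_{k-1})T_k\big]\\&\ge(4\delta-2+\omega_{k-1})\,T_k^2\mu_k.\end{aligned}$$

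The factor $4\delta-2+\omega_{k-1}$ is at least $4\delta-2>0$ in case (i), and at least $4\delta-2+\lambda b>0$ in case (ii).

By (2.30), $T_1\le\|g_1\|\|x_1\|/(2\delta)$. So both $T_1^2\mu_1$ and $\|z_1\|^2$ are $O(\|x_1\|^2)$, and summation gives $\sum_jT_j^2\mu_j\le C\|x_1\|^2$.

We may assume that $T_{k+1}>0$. Since $t_j/T_j^2\le1/T_{j+1}-1/T_j$, the Cauchy–Schwarz inequality yields

$$\Big(\sum_{j=1}^k\sqrt{\alpha_j}\Big)^2\le\Big(\sum_{j=1}^kT_j^2\mu_j\Big)\Big(\sum_{j=1}^k\frac{t_j}{T_j^2}\Big)\le\frac{C\|x_1\|^2}{T_{k+1}}.$$

By (2.25), the left side is at least $ck^2/(s^{-1}+\sqrt k)$. Now (2.29) follows from (2.30). □

Our last theorem shows that Theorem 2.3 cannot be derived from upper and lower bounds on the relative steplengths $\omega_k$, even very tight ones.

**Theorem 2.5** *Let $f$ be a strictly convex quadratic on $R^2$ whose Hessian has distinct eigenvalues, and let $\sigma\in(0,1)$. For every $x_1$ outside four lines through $x^*$, there are steplengths with $|\omega_k-1|\le\sigma$ such that the method (1.2) satisfies*

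$$\alpha_k\le C/k,\qquad f_k-f^*\ge ck^{-C}\qquad(k\ge1), \tag{2.31}$$

*with positive constants depending on $f$, $\sigma$ and $x_1$. If $\sigma\le\min\{2\delta_1-1,\,1-2\delta_2\}$, all these steplengths satisfy the Goldstein conditions.*

**Proof.** In this proof, constants may depend on $f$, $\sigma$ and $x_1$. The last assertion follows from $f_k-f_{k+1}=t_k(1-\omega_k/2)$.

Let $A=\mathrm{diag}(a_1,a_2)$ with $a_1<a_2$, and put $\Psi_k=Q_k+U_k$. By (2.10),

$$\Psi_1=0,\qquad\Psi_{k+1}-\Psi_k=\omega_k(\omega_k-1)r_k. \tag{2.32}$$

Write $h(p)=p^TAp/\|p\|^2$ and $\varphi(p)=a_1a_2/h(p)-h(p)$. The Cayley–Hamilton theorem gives $S_k=a_1+a_2-a_1a_2/h(p_k)$. If $\omega_k=1$ and $g_{k+1}\ne0$, then $g_{k+1}\perp p_k$, so $R_{k+1}=a_1+a_2-h(p_k)$ and $r_k=\varphi(p_k)$.

The function $\varphi$ vanishes precisely on the two lines spanned by $e_\pm=(a_2^{1/4},\pm a_1^{1/4})^T$. We require $g_1$ to lie neither on these lines nor on the coordinate axes.

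We first make $\Psi$ large. By (2.32) and continuity, a suitable $\omega_1$ close to $1$ gives $\Psi_2>0$. Suppose that $\Psi_k>0$, and consider the exact step $\omega_k=1$. By (2.13),

$$\Psi_k=\|g_{k+1}\|^2p_k^TAp_k-g_{k+1}^TAp_k.$$

Hence $g_{k+1}\ne0$ and $p_k^TAp_{k+1}=\Psi_k/\|g_{k+1}\|^2>0$. Also $p_k^Tp_{k+1}>0$, and $p_k,p_{k+1}$ are not parallel. Since $e_+^Te_-$ and $e_+^TAe_-$ have opposite signs, $\varphi(p_k)$ and $\varphi(p_{k+1})$ cannot both vanish. So $\Psi$ can be strictly increased by one slightly inexact step, preceded if necessary by an exact one.

Identify $(g,p)$ with $(\tau g,p/\tau)$ for $\tau>0$; this affects neither the recurrences nor $\Psi$. For $0<\Psi'<\Psi''$, the pairs with $g^Tp=-1$ and $\Psi'\le\Psi\le\Psi''$ then form a compact set, because $\Psi\ge Q-\sqrt Q$. By continuity, the attainable increase has a positive lower bound on this set. Thus $\Psi$, and with it $Q$, can be made as large as we wish in finitely many steps.

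From then on, choose $\omega_k=1+\sigma\,\mathrm{sign}\,\varphi(p_k)$. While $Q_k$ is large, we have $\|y_k\|=O(Q_k^{-1/2})\|g_k\|$, and the angles that $g_k$ and $g_{k+1}$ make with $p_k$ are $\pi/2+O(Q_k^{-1/2})$. Hence $r_k=\varphi(p_k)+O(Q_k^{-1/2})$, and

$$\Psi_{k+1}-\Psi_k\ge\sigma(1-\sigma)|\varphi(p_k)|-O(Q_k^{-1/2}). \tag{2.33}$$

By (2.2), each iteration turns $p_k$ through an angle $\asymp Q_k^{-1/2}$. The sense of rotation never changes, because $\det(g_{k+1},p_{k+1})=\det(g_{k+1},p_k)$ has the sign of $\det(g_k,p_k)$.

Since $Q$ changes by $O(1)$ per iteration, a full turn takes $\asymp\sqrt Q$ iterations. During a fixed fraction of them, $|\varphi(p_k)|$ exceeds a positive constant. By (2.33), each turn increases $\Psi$ by at least $c\sqrt Q-O(1)$. As $Q=\Psi+O(\sqrt Q)$, it follows that $Q_k$ remains large and that $Q_k\ge ck$ for all large $k$.

Finally, $\alpha_k\le4/Q_k$ by (2.7), and

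$$f_k-f_{k+1}\le t_k=\omega_k\|g_k\|^2/Q_k\le4(f_k-f^*)/Q_k.$$

Since no gradient vanishes, (2.31) follows. □

## 3 SOME REMARKS

Theorems 2.3 and 2.5 separate two line searches that lead to the same convergence conclusion for uniformly convex functions in [7]. On the quadratics of Theorem 2.5, backtracking by any fixed factor gives convergence faster than every power of $k$. A search that is only required to locate the exact steplength to within one percent carries no such guarantee.

It matters that the trial step $s$ is the same at every iteration. If $\delta<1/2$ and trial steps may be chosen freely, then the steplengths of Theorem 2.5, for small $\sigma$, pass the test (1.3) at the first attempt. The fixed grid enters our proof twice. It keeps the steplength constant between switches, and it produces the vanishing factor $(\alpha-a)(\alpha-\lambda a)$ in Step 4 of Lemma 2.2.

We have not proved linear convergence, and we do not know whether the exponent $1/2$ in (2.24), or $3/2$ in (2.29), is best possible. By (2.26), a linear rate would follow if $Q_k$ were bounded. The obstacle in our argument is the error $O(\varepsilon^4)$ per iteration in $P_\alpha$ and $\Phi$, which is present even for quadratics. The quantity $J_\alpha$, by contrast, is exactly conserved on a quadratic while the steplength equals $\alpha$.

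Two further cases remain open. For nonquadratic functions our theorem is local, since Lemma 2.2 requires the variation of the Hessian to be small compared with $Q_k^{-2}$. The proof also does not cover the second Armijo-type search of [7], in which the right side of (1.3) is replaced by $-\delta\alpha_k^2\|d_k\|^2$. For that search, the threshold corresponding to $b$ depends on the direction $d_k$.
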